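# ChebMix: The Price of One-Shot Data Mixing under Bayes-Optimal Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based data mixing trains one swarm of proxy models, fits a surrogate to their benchmark scores, and optimizes the surrogate. We determine how good the resulting mix can be when the score is the cross-entropy of the Bayes-optimal model, observed with Gaussian noise. With $d$ domains, an up-sampling cap $\kappa\ge2$, and $d^\alpha$ runs for $\alpha\ge1$, the minimax regret over all designs and all surrogates is $\Theta(\ln(1+\kappa/\alpha^2))$. This holds when $d$ exceeds a large fixed power of $\kappa\alpha$, every domain has a polynomially small share of the corpus, and the noise level lies between $1/d$ and $d$. In this regime, a small regret $\varepsilon$ costs $d^{\Theta(\sqrt{\kappa/\varepsilon})}$ runs, although the loss is convex. For $\alpha\ge12$ and $\kappa/\alpha^2\to\infty$, the leading constant of the regret is exactly $1/2$. The upper bounds are attained by ChebMix, which estimates domain interactions near the prior mix and combines them with a Chebyshev polynomial. In contrast, repeating linear attribution in adaptive rounds needs a number of runs that is only quadratic in $d$. We also show that, with equal caps, no swarm confined to vertices improves on the prior mix in the worst case.

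## 1 Introduction

The share of each domain in a pretraining corpus has a large effect on the trained language model. *Regression-based* data mixing chooses these shares in one shot (Liu et al., 2025; Ye et al., 2025; Chen et al., 2026). It fixes a swarm of mixes, trains a proxy model on each, and optimizes a surrogate fitted to the scores. Methods differ in how they sample the swarm and in which surrogate they fit.

Baniecki et al. (2026) treat this procedure as domain attribution. Their method LinMix samples vertices of the capped simplex and fits a linear model. They prove that this design is optimal in expectation for a linear law with equal caps. Their guarantee concerns the estimated coefficients, and they leave unequal caps and nonlinear surrogates to future work. A more basic question remains: **how good a mix can a single swarm find when the loss is not linear?**

**Bayes-optimal cross-entropy.** We study this question for a model that learns its training distribution exactly, the large-model limit identified by Thudi et al. (2025). The benchmark loss is then convex in the mix, and proxies transfer perfectly to the target. Any remaining difficulty comes from the one-shot procedure itself.

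**Contributions.** For many small domains and noisy scores, we determine the minimax regret of one-shot data mixing up to constant factors, and to leading order for loose caps (Theorem 1). The caps may be unequal. The exponent of the required swarm size grows like $\sqrt{\kappa/\varepsilon}$, whatever design and surrogate are used (Corollary 1). We introduce ChebMix, which attains these bounds (§3). Two further results locate the obstacle. Adaptive rounds of linear attribution reduce the exponent to two (Proposition 2). With equal caps, swarms made of vertices can be uninformative at every size (Proposition 3).

## 2 Background

Domain $i\in[d]$ is a distribution $p_i$ on a finite set of sequences, and $\rho\in\Delta^{d-1}$ is the prior mix, with all $\rho_i>0$. Training on the mix $\boldsymbol\pi$ yields the model $p_{\boldsymbol\pi}=\sum_i\boldsymbol\pi_ip_i$. Its loss on a benchmark distribution $Q$ is $\mathcal L(\boldsymbol\pi)=-\mathbb E_{z\sim Q}\ln p_{\boldsymbol\pi}(z)$. We assume that $\mathcal L(\rho)$ is finite.

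We describe a mix by its relative weights $x_i=\boldsymbol\pi_i/\rho_i$. The caps $\boldsymbol\pi_i\le\kappa\rho_i$, with $\kappa\ge2$ throughout, define

$$\mathcal X_\kappa=\{x\in[0,\kappa]^d:\langle\rho,x\rangle=1\}.$$

The *profile* $\theta(z)\in\Delta^{d-1}$ of a sequence is the posterior over its domain, $\theta_i(z)=\rho_ip_i(z)/p_\rho(z)$. Then

$$\mathcal L(\boldsymbol\pi)=\mathcal L(\rho)+L(x),\qquad L(x)=-\mathbb E\ln\langle\theta,x\rangle. \tag{1}$$

The function $L$ is convex and nonincreasing on $[0,\infty)^d$, and $L(cx)=L(x)-\ln c$. The regret of $x$ is $\mathrm{Reg}(x)=L(x)-\min_{\mathcal X_\kappa}L$. The prior, $x=\mathbf 1$, has regret at most $\ln\kappa$.

Every finite family $(\theta(z))_{z\in\mathcal Z}$ of profiles comes from a corpus. Set $p_i(z)=c\,\theta_i(z)/\rho_i$ with $c=\min_i\rho_i/|\mathcal Z|$, and put the remaining mass on one extra sequence. Then $\mathcal L(\rho)=-\ln c$ for every benchmark on $\mathcal Z$. We therefore specify instances through their profiles.

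**Sampling $\boldsymbol\Pi$.** A proxy run on $\boldsymbol\pi$ returns $y=\mathcal L(\boldsymbol\pi)+\xi$, with independent noise $\xi\sim N(0,\sigma^2)$. A method knows $\rho,\kappa,\sigma$ and learns about the instance only through these outcomes. It is *one-shot* if it chooses the design $\boldsymbol\Pi$, a list of at most $m$ mixes, before seeing any outcome. The design may be random, and its mixes may violate the caps.

**Optimizing $\boldsymbol\pi_{\text{target}}$.** The method returns a point of $\mathcal X_\kappa$ by an arbitrary rule. We write $\mathcal R(m)$ for the infimum, over one-shot methods, of the worst-case expected regret over corpora and benchmarks.

## 3 Data Mixing as Polynomial Domain Attribution

The derivatives of $L$ near the prior determine the moments of $\langle\theta,x\rangle$ for every $x$. A Taylor surrogate makes poor use of them, because the series of $\ln t$ around $1$ diverges for $t>2$. However, the caps confine $\langle\theta,x\rangle$ to a bounded interval, where a better polynomial is available. ChebMix has a degree $k\ge1$ and a working cap $\ell\in[1,\kappa]$.

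> **Lemma 1 (Polynomial marginal utility).** Let $\delta=\ell\tan^2\frac{\pi}{2k+2}$, so that $\delta\le4\ell/(k+1)^2$. There is a polynomial $P(t)=\sum_{j=1}^kr_jt^{j-1}$ with $\sum_j|r_j|\ell^j\le6^k$ such that
> $$P(t)\ge\frac1{t+\delta}\quad\text{and}\quad tP(t)\le1\qquad\text{for }t\in[0,\ell].$$

Thus $P$ lies between the true marginal utility $1/t$ and its shift by $\delta$. We compensate for the shift by blending the final mix with the prior.

**Sampling $\boldsymbol\Pi$.** Let $X\in[1,2]^d$ have independent coordinates with density $\varphi(v)\propto\sin^{2k}(\pi(v-1))$, and let $\Phi$ be its joint density. Draw independent copies $X_1,\dots,X_n$. For each $s$, train one proxy on $X_s/\langle\rho,X_s\rangle$ and one on the prior, with outcomes $y_s$ and $y_s'$. All $2n$ mixes respect the caps. By Eq. (1),

$$Y_s=y_s-y_s'-\ln\langle\rho,X_s\rangle$$

equals $L(X_s)$ plus noise of variance $2\sigma^2$.

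**Attributing interactions.** For a tuple $I\in[d]^j$ with $1\le j\le k$, write $x_I=\prod_{l\le j}x_{I_l}$, and let $\partial_I$ be the corresponding partial derivative. The attributions and the surrogate are

$$\hat\beta_I=\frac1{(j-1)!\,n}\sum_{s=1}^nY_s\frac{\partial_I\Phi(X_s)}{\Phi(X_s)},\qquad \hat F(x)=-\sum_{j=1}^k\frac{r_j}{j}\sum_{I\in[d]^j}\hat\beta_Ix_I .$$

**Optimizing $\boldsymbol\pi_{\text{target}}$.** Let $\hat x\in\mathcal X_\ell$ be any stationary point, meaning that $\langle\nabla\hat F(\hat x),x-\hat x\rangle\ge0$ for all $x\in\mathcal X_\ell$. A global minimizer is not required.

> **Proposition 1 (Regret of ChebMix).** Let $e_n=(66k^{3/2}d)^k\sqrt{(1+2\sigma^2)/n}$. For every prior, corpus, and benchmark, the following hold.
>
> (i) With $\ell=\kappa$, the mix $\tilde x=(\hat x+2\delta\mathbf 1)/(1+2\delta)$ satisfies
> $$\mathbb E\,\mathrm{Reg}(\tilde x)\le\ln\Big(1+\frac{8\kappa}{(k+1)^2}\Big)+e_n.$$
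> (ii) If $\kappa\ge k^2$, then with $\ell=k\sqrt\kappa$ the mix $\tilde x=(\hat x+\mathbf 1)/2$ satisfies
> $$\mathbb E\,\mathrm{Reg}(\tilde x)\le\frac12\ln\frac{\kappa}{k^2}+3+2\kappa e_n.$$

Appendix B proves both statements. For $k=1$ the surrogate is linear. Part (ii) is then the greedy fill of LinMix with the cap lowered to $\sqrt\kappa$, averaged with the prior.

## 4 Theoretical Analysis

Our main result shows that no one-shot method does substantially better.

> **Theorem 1 (Minimax regret of one-shot data mixing).** For every $\gamma\in(0,1]$ there are constants $c,C>0$ with the following property. Let $\kappa\ge2$, $\alpha\ge1$, $d\ge(\kappa\alpha)^C$, $\max_i\rho_i\le d^{-\gamma}$, and $1/d\le\sigma\le d$. Put $m=\lfloor d^\alpha\rfloor$ and $u=\kappa/\alpha^2$.
>
> (i) We have
> $$c\ln(1+u)\le\mathcal R(m)\le C\ln(1+u).$$
> (ii) If also $\alpha\ge12$ and $u\ge3$, then
> $$\tfrac12\ln u-\tfrac12\ln\ln u-C\le\mathcal R(m)\le\tfrac12\ln u+C.$$

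> **Corollary 1 (Swarm size).** For every $\gamma\in(0,1]$ there are $\varepsilon_0,C'>0$ with the following property. Let $\kappa,\rho,\sigma$ be as in Theorem 1, let $0<\varepsilon\le\varepsilon_0$, and let $d\ge(\kappa/\varepsilon)^{C'}$. Then the least $m$ with $\mathcal R(m)\le\varepsilon$ is $d^{\Theta(\sqrt{\kappa/\varepsilon})}$, with constants depending only on $\gamma$.

The proofs are in Appendix C. The condition on $\rho$ covers Zipfian priors $\rho_i\propto i^{-s}$ with $0\le s<1$, by taking $\gamma=1-s$. Baniecki et al. (2026) fit exponents between about $0.6$ and $0.9$ to their corpora.

Theorem 1 says when a linear model suffices. For fixed $\alpha\ge12$ and $\kappa\to\infty$, the linear case of Proposition 1(ii) is optimal to leading order. It halves the worst-case regret $\ln\kappa$ of the prior, and no surrogate achieves a smaller fraction. For fixed $\kappa$, higher-order attributions help, but the regret falls only like $(\ln d/\ln m)^2$.

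The lower bound assigns the domains to hidden types. Mixes chosen in advance are unrelated to the types, so their scores reveal only low moments of the benchmark's profile over types. Benchmarks with equal low moments can still require different mixes.

Adaptivity removes this obstacle. Regret $\varepsilon$ is reached in $\lceil2\ln\kappa/\varepsilon\rceil$ rounds of linear attribution, using $(1+\sigma^2)d^2(\kappa/\varepsilon)^{O(1)}$ runs (Proposition 2). For fixed $\kappa,\sigma$ and $\varepsilon$ a small negative power of $d$, this is polynomial in $d$, while one swarm needs $\exp(d^{\Omega(1)})$ runs.

## 5 Conclusion

Under Bayes-optimal cross-entropy with many small domains, the worst-case value of a noisy swarm is governed by the single ratio $\kappa/\alpha^2$. Better designs and surrogates cannot change this rate, but choosing later runs from earlier outcomes can. The trade-off for two or any other fixed number of rounds remains open. Appendix D lists the limitations.

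---

# Appendix

## A Related Work

**Design of experiments.** Baniecki et al. (2026) and Mao and Du (2026) optimize proxy designs for a prescribed regression model. Theorem 1 optimizes over the design and the surrogate together, and it measures the loss of the selected mix.

**Data mixing.** Chen et al. (2026) observe empirically that a swarm of size linear in $d$ suffices in their setting. Corollary 1 shows that such a rule needs structure beyond Eq. (1). Thudi et al. (2025) derive the convex objective in Eq. (1) and minimize it using the *per-example* predictions of one model per domain. Our lower bound concerns benchmark-level scores, so it does not apply to their method. Proposition 2 gives a theoretical reason for iterated swarms such as those of Diao et al. (2025).

**Non-interactive optimization.** Smith et al. (2017) ask whether private convex learning requires interaction. The closest earlier lower bound is by Dagan and Feldman (2020). For a suitably constructed smooth convex loss on a high-dimensional Euclidean ball, they prove a bound of $\exp(\Omega(\varepsilon^{-0.19}))$ through non-adaptive statistical queries. We follow their plan of matching moments and hiding the instance by a random symmetry; see also Diakonikolas et al. (2017). Zheng et al. (2017) use Chebyshev approximation for non-interactive upper bounds. Our setting has a prescribed, unbounded loss whose values are the only observations, and our bounds match in both $\kappa$ and $\varepsilon$.

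**Moments and polynomials.** The pairing of Chebyshev approximation with moment matching is well established (Wu and Yang, 2019), including for mixtures over a simplex (Li et al., 2015). The estimator $\hat\beta_I$ uses higher-order score functions (Janzamin et al., 2014).

**Multiplicative updates.** Proposition 2 adds a noisy gradient estimate to the EM iteration of Cover (1984). Its proof follows Csiszár and Tusnády (1984); see also Zhao (2021). We include it to establish the separation and claim no novelty for the iteration.

## B Proofs

Let $T_k$ denote the Chebyshev polynomial of degree $k$. We use the Markov brothers' inequality (Rivlin, 1990): a polynomial $f$ of degree at most $k$ with $|f|\le1$ on $[-1,1]$ satisfies $|f^{(j)}|\le T_k^{(j)}(1)$ there.

**Proof of Lemma 1.** The bound on $\delta$ follows from $\tan v\le4v/\pi$ on $[0,\pi/4]$. For $t\in[-\delta,\ell]$, write $(t+\delta)/(\ell+\delta)=\sin^2\psi$ with $\psi\in[0,\pi/2]$, and set

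$$H(t)=\sin^2((k+1)\psi)=\tfrac12\big(1-T_{k+1}(1-2\sin^2\psi)\big).$$

This is a polynomial in $t$ of degree $k+1$ with values in $[0,1]$ on that interval. We have $H(-\delta)=0$. At $t=0$ we have $\psi=\pi/(2k+2)$, so $H(0)=1$.

Hence $G(t)=1-\delta H(t)/(t+\delta)$ is a polynomial of degree $k$ with $G(0)=0$, and $t/(t+\delta)\le G(t)\le1$ on $[0,\ell]$. Take $P(t)=G(t)/t$. Since $r_j=G^{(j)}(0)/j!$, the Markov inequality gives

$$\sum_j|r_j|\ell^j\le\sum_j2^jT_k^{(j)}(1)/j!\le T_k(3)\le6^k.\qquad\square$$

**Proof of Proposition 1.** Let $X$ be a fresh draw from $\Phi$, independent of $\theta$. Put $t_x=\langle\theta,x\rangle/\langle\theta,X\rangle$, which lies in $[0,\ell]$ for $x\in\mathcal X_\ell$.

*Unbiasedness.* For $I\in[d]^j$, we have $\partial_IL(X)=(-1)^j(j-1)!\,\mathbb E_\theta[\theta_I/\langle\theta,X\rangle^j]$. The derivatives of $\varphi$ of order below $k$ vanish at $1$ and $2$. Integrating by parts $j$ times gives

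$$\mathbb E\hat\beta_I=\beta_I:=\mathbb E\big[\theta_I/\langle\theta,X\rangle^j\big].$$

*Variance.* The normalizing constant of $\varphi$ is $4^k/\binom{2k}k\le3k$. The $l$-th derivative of $\sin^{2k}(\pi v)$ is a sum of $(2k)^l$ terms, each at most $\pi^l|\sin\pi v|^{2k-l}$ in absolute value. So for $1\le l\le k$,

$$\int(\varphi^{(l)})^2/\varphi\le3k(2\pi k)^{2l}\le(120k^3)^l.$$

By independence of the coordinates, $\mathbb E(\partial_I\Phi/\Phi)^2\le(120k^3)^j$. Since $|L(X)|\le\ln2$, we get $\mathrm{Var}\,\hat\beta_I\le(1+2\sigma^2)(120k^3)^j/n$. By Lemma 1, the error

$$\zeta=\sum_{j}|r_j|\ell^j\sum_{I\in[d]^j}|\hat\beta_I-\beta_I|$$

therefore satisfies $\mathbb E\zeta\le e_n$.

*Stationarity.* From here on, condition on the swarm. Let $F$ be the surrogate with $\beta$ in place of $\hat\beta$. Its derivative at $\hat x$ along $x-\hat x$ is $-\mathbb E[P(t_{\hat x})(t_x-t_{\hat x})]$. For $x\in\mathcal X_\ell$, each monomial of degree $j$ has derivative at most $j\ell^j$ in absolute value along this direction. The derivatives of $F$ and $\hat F$ thus differ by at most $\zeta$, and

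$$\mathbb E\big[P(t_{\hat x})(t_x-t_{\hat x})\big]\le\zeta\qquad\text{for all }x\in\mathcal X_\ell. \tag{2}$$

Lemma 1 and $\langle\theta,X\rangle\le2$ also give, for every vector $v\ge0$,

$$P(t_{\hat x})\,t_v\ge\frac{\langle\theta,v\rangle}{\langle\theta,\hat x\rangle+2\delta},\qquad P(t_{\hat x})\,t_{\hat x}\le1. \tag{3}$$

Let $x^\star$ minimize $L$ on $\mathcal X_\kappa$. By Jensen's inequality, $\mathrm{Reg}(\tilde x)\le\ln A$ with $A=\mathbb E[\langle\theta,x^\star\rangle/\langle\theta,\tilde x\rangle]$.

*Part (i).* Eqs. (2) and (3) with $x=v=x^\star$ give $A\le(1+2\delta)(1+\zeta)$. Taking logarithms and then expectations proves the claim.

*Part (ii).* Let $v_i=x_i^\star$ if $\hat x_i\le\ell/2$, and $v_i=0$ otherwise. Then $x^\star\le(2\kappa/\ell)\hat x+v$ and $\langle\rho,v\rangle\le1$. With $s=\ell/(2\kappa)$, the point $x=(1-s\langle\rho,v\rangle)\hat x+sv$ lies in $\mathcal X_\ell$. Eqs. (2) and (3) give

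$$\mathbb E\frac{\langle\theta,v\rangle}{\langle\theta,\hat x\rangle+2\delta}\le1+\frac\zeta s\le1+2\kappa\zeta.$$

Both $1$ and $2\delta$ are at most $8\sqrt\kappa/k$, so $\langle\theta,\hat x\rangle+2\delta\le(16\sqrt\kappa/k)\langle\theta,\tilde x\rangle$. Also $\hat x\le2\tilde x$. Therefore

$$A\le\frac{4\kappa}\ell+\frac{16\sqrt\kappa}k(1+2\kappa\zeta)\le\frac{20\sqrt\kappa}k(1+2\kappa\zeta).$$

The claim follows from $\ln20<3$. $\square$

## C Theoretical Analysis

We first reduce the lower bound to a problem on a few types of domains (Lemma 2). We then construct hard problems for tight and for loose caps (Lemmas 4 and 5) and prove Theorem 1. The last two subsections treat adaptive swarms and vertex sampling. Throughout, $d_*=1/\max_i\rho_i$.

### C.1 From matching moments to hidden domain types

Take a finite set of types $c$ with integer multiplicities $g_c\ge1$ and total $g\le2\kappa$. Put $\lambda_c=g_c/g$ and

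$$\mathcal W=\{w:0\le w_c\le\kappa,\ \langle\lambda,w\rangle\le1\}.$$

Let $\mu_1,\dots,\mu_N$, with $N\le\kappa$, be finitely supported laws of a probability vector $\vartheta$ over the types. Write $L_j(w)=-\int\ln\langle\vartheta,w\rangle\,d\mu_j$ and $L_j^\star=\min_{\mathcal W}L_j$. We call the family *$(k,\varepsilon)$-hard* if all $\mu_j$ have the same moments up to degree $k$ and

$$\frac1N\sum_j\big(L_j(w)-L_j^\star\big)\ge\varepsilon\qquad\text{for all }w\in\mathcal W.$$

Taking $w=\mathbf 1$ shows that $\varepsilon\le\ln\kappa$.

> **Lemma 2 (One swarm sees only low moments).** Suppose a $(k,\varepsilon)$-hard family exists for some $\varepsilon>0$. If $0<\eta\le1/4$, $d_*\ge(\kappa/\eta)^{20}$, and $1\le m\le\sigma^2d_*^{k/2}$, then $\mathcal R(m)\ge\varepsilon-5\eta$.

**Proof.** *Corpus.* Let $G=\lfloor\eta d_*/g\rfloor$ and $J=gG$. Cut the list of domains wherever its cumulative prior mass first reaches a multiple of $1/J$. Since $\max_i\rho_i\le\eta/J$, this gives $J$ *cells* with masses in $[(1-\eta)/J,(1+\eta)/J]$.

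Let $\rho^a$ be the prior conditioned on cell $a$, and write $\bar x_a=\langle\rho^a,x\rangle$. A sequence is a tuple $z\in[J]^b$, where $b=\lceil\kappa^2/\eta^3\rceil$. Its profile is

$$\theta(z)=\eta\rho+\frac{1-\eta}b\sum_{l=1}^b\rho^{z_l}.$$

Every mix, capped or not, has $\bar x_a\le J/(1-\eta)\le d_*$. Its per-example loss $f(z)=-\ln\langle\theta(z),x\rangle$ therefore satisfies $|f|\le B:=\ln d_*$.

*Benchmarks.* Split the cells into $G$ groups of size $g$. Independently in each group, assign types uniformly at random, giving type $c$ to exactly $g_c$ cells. Call this assignment $\tau$.

The benchmark $Q_{j,\tau}$ first draws $\vartheta\sim\mu_j$. It then draws each $z_l$ independently, by picking a type from $\vartheta$ and a uniform cell of that type. Its density with respect to the uniform law on $[J]^b$ is

$$\int\prod_{l=1}^b\big(1+h_\vartheta(\tau(z_l))\big)\,d\mu_j(\vartheta),\qquad h_\vartheta(c)=\frac{\vartheta_c}{\lambda_c}-1. \tag{4}$$

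Here $|h_\vartheta|\le g$, and $\mathbb E_\tau h_\vartheta(\tau(a))=0$ for each cell $a$. We bound the regret on average over $\tau$ and a uniform $j$.

*One run.* Fix a mix with per-example loss $f$, and expand Eq. (4) over subsets $S\subseteq[b]$. Terms with $|S|\le k$ are polynomials of degree at most $k$ in $\vartheta$, so their integrals do not depend on $j$. For $|S|=s>k$, fixed $\vartheta$, and uniform $z$, let

$$Z=\mathbb E_z\Big[f(z)\prod_{l\in S}h_\vartheta(\tau(z_l))\Big].$$

Writing $Z^2$ with two independent copies of $z$ gives a product over $2s$ independent uniform cells. Its mean over $\tau$ vanishes if some group is hit exactly once. Otherwise at most $s$ groups are hit, which has probability at most $G^s(s/G)^{2s}$. Hence $\|Z\|_{L^2(\tau)}\le B(gs/\sqrt G)^s$.

Using $b\le2\kappa^2/\eta^3$, $G\ge\eta d_*/(4\kappa)$, and $\kappa/\eta\ge8$, we find

$$\frac{ebg}{\sqrt G}\le\frac{8e(\kappa/\eta)^{7/2}}{\sqrt{d_*}}\le\frac{(\kappa/\eta)^5}{\sqrt{d_*}}\le d_*^{-1/4}.$$

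Minkowski's inequality and $\binom bs\le(eb/s)^s$ now give

$$\big\|\mathbb E_{Q_{j,\tau}}f-\mathbb E_{Q_{1,\tau}}f\big\|_{L^2(\tau)}\le2B\sum_{s>k}d_*^{-s/4}\le4Bd_*^{-(k+1)/4}. \tag{5}$$

*The swarm.* Fix the internal randomness of the method. This fixes its design, independently of $\tau$. Let $\mathbb P_{j,\tau}$ be the Gaussian law of the outcomes. Two such laws have total variation distance at most the Euclidean distance of their means divided by $2\sigma$. By Eq. (5) and $\varepsilon,N\le\kappa$,

$$\varepsilon\,\mathbb E_\tau\sum_j\mathrm{TV}(\mathbb P_{j,\tau},\mathbb P_{1,\tau})\le2\kappa^2d_*^{-1/4}\ln d_*\le\eta. \tag{6}$$

The last step uses $\kappa^2/\eta\le d_*^{1/10}$ and $d_*\ge8^{20}$.

*Loss of the output.* Given an output $x\in\mathcal X_\kappa$, let $w'_c$ be the average of $\bar x_a$ over the cells of type $c$. Then $\langle\lambda,w'\rangle\le1/(1-\eta)$, so

$$w=\frac{\eta\mathbf 1+(1-\eta)w'}{1+\eta}\in\mathcal W.$$

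Under $Q_{j,\tau}$, Jensen's inequality given $\vartheta$ yields $L(x)\ge L_j(w)-\eta$.

*Loss of the optimum.* Let $w^\star$ minimize $L_j$. Give each domain in a cell of type $c$ the weight $w_c^\star/(1+\eta)$. This uses at most the unit budget, so the weights can be increased to a point $x'\in\mathcal X_\kappa$. With $U=\frac1b\sum_lw^\star_{\tau(z_l)}$,

$$\langle\theta(z),x'\rangle\ge\frac{1-\eta}{1+\eta}(\eta+U).$$

Given $\vartheta$, the variable $U$ has mean $\langle\vartheta,w^\star\rangle$ and variance at most $\kappa^2/(4b)$. The second derivative of $\ln(\eta+\cdot)$ is at least $-\eta^{-2}$. Therefore

$$L(x')\le L_j^\star+\ln\frac{1+\eta}{1-\eta}+\frac\eta8\le L_j^\star+3\eta.$$

*Conclusion.* We have shown $\mathrm{Reg}(x)\ge L_j(w)-L_j^\star-4\eta$. Given $\tau$, the vector $w$ is a function of the outcomes alone. The gaps $L_j(w)-L_j^\star$ are nonnegative and average at least $\varepsilon$. The expected regret, averaged over $j$, is thus at least

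$$\varepsilon\int\min_jd\mathbb P_{j,\tau}-4\eta\ \ge\ \varepsilon\Big(1-\sum_j\mathrm{TV}(\mathbb P_{j,\tau},\mathbb P_{1,\tau})\Big)-4\eta.$$

Average over $\tau$ and apply Eq. (6). $\square$

### C.2 Low moments do not determine a good mix

Put $K=\lfloor\kappa\rfloor\ge2\kappa/3$ and $a_0=1/(2k^2)$. Both constructions use the fact that mass below $a_0$ can be imitated, up to degree $k$, by a bounded signed mass on $[a_0,1]$.

> **Lemma 3 (Chebyshev extrapolation).** There are nodes $a_0<a_1<\dots<a_k=1$ such that, for each $v\in[0,a_0)$, some weights $\omega_0,\dots,\omega_k$ satisfy $f(v)=\sum_l\omega_lf(a_l)$ for all polynomials $f$ of degree at most $k$. Their positive and negative parts satisfy $\sum_l\omega_l^+=1+\sum_l\omega_l^-\le2$.

**Proof.** Map the extrema of $T_k$ affinely to $[a_0,1]$, and take the Lagrange interpolation weights at $v$. They sum to one. They alternate in sign because $v$ lies outside the interval. Interpolating the rescaled $T_k$ therefore gives

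$$\sum_l|\omega_l|\le T_k\Big(\frac{1+a_0}{1-a_0}\Big)=\cosh\big(2k\operatorname{artanh}\sqrt{a_0}\big)\le\cosh\big(2\operatorname{artanh}\tfrac1{\sqrt2}\big)=3.$$

The last inequality uses the convexity of $\operatorname{artanh}$ on $[0,1)$. $\square$

Below, $[a]$ denotes the unit point mass at $a$, and $\mathbf e_c$ is the basis vector of type $c$.

> **Lemma 4 (Tight caps).** A $(k,\varepsilon)$-hard family exists with $\varepsilon=\min\{1/24,\ \kappa/(864k^2)\}$.

**Proof.** *Construction.* Use types $0,1,2$ with multiplicities $2,K-1,K-1$. Apply Lemma 3 with $v=0$ and let $W=\sum_l\omega_l^+$. The probability measures

$$\nu=\frac1W\Big([0]+\sum_l\omega_l^-[a_l]\Big),\qquad\nu'=\frac1W\sum_l\omega_l^+[a_l]$$

share their first $k$ moments, and $\nu(\{0\})\ge1/2$. Let $M=\min\{1/2,Ka_0/24\}$. Under $\mu_1$, the profile $\vartheta$ equals

- $\mathbf e_0$, with probability $1-M$;
- $a\mathbf e_0+(1-a)\mathbf e_1$ with $a\sim\nu$, with probability $M/2$;
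- $a\mathbf e_0+(1-a)\mathbf e_2$ with $a\sim\nu'$, with probability $M/2$.

The law $\mu_2$ exchanges $\nu$ and $\nu'$. The moments of $\mu_1$ and $\mu_2$ therefore agree up to degree $k$.

*The best compromise.* Minimize $(L_1+L_2)/2$ over the larger set $\{w\ge0:\langle\lambda,w\rangle\le1\}$. By convexity and symmetry, some minimizer has the form $w^\circ=(K(1-s),t,t)$ with $s=(1-1/K)t$. Its loss is finite, so $0<s<1$.

Multiply $t$ by a factor and rescale the whole vector to unit budget. The derivative of the loss in this factor vanishes at $1$, which gives

$$s=\mathbb E\frac{(\vartheta_1+\vartheta_2)t}{\langle\vartheta,w^\circ\rangle}\le M.$$

Hence $t\le2M\le1$ and $w_0^\circ\ge K/2$.

*An informed mix.* Under $\mu_1$, move from $w^\circ$ to $(w_0^\circ,2t,0)\in\mathcal W$. The profile $\mathbf e_1$ has mass at least $M/4$ and gains $\ln2$. Only profiles of the third kind lose. They have $a\ge a_0$, so each loses at most

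$$\frac t{a_0w_0^\circ}\le\frac{4M}{Ka_0}\le\frac16.$$

Thus $L_1(w^\circ)-L_1^\star\ge\frac M4(\ln2-\frac13)\ge M/12$. The same holds for $\mu_2$ by symmetry. Finally, $M\ge\min\{1/2,\kappa/(72k^2)\}$. $\square$

> **Lemma 5 (Loose caps).** Let $u=\kappa/k^2\ge e$ and $\varepsilon=\frac12\ln(u/\ln u)-4$. If $\varepsilon>0$, then a $(k,\varepsilon)$-hard family exists.

**Proof.** *Construction.* Put

$$p=\frac1{\ln u},\qquad N=\big\lfloor\sqrt{pa_0K/2}\big\rfloor,\qquad v=\frac{pa_0}{2N}.$$

Since $u/\ln u>e^8$, we have $p<1$ and $1\le N\le K/2$. Also $vK\ge N$. Use a type $0$ of multiplicity $K-N$ and types $1,\dots,N$ of multiplicity one. With the weights of Lemma 3 at $v$, define

$$\nu=(1-p)\Big([v]+v\sum_l\frac{\omega_l^-}{a_l}[a_l]\Big),\qquad\nu'=(1-p)\,v\sum_l\frac{\omega_l^+}{a_l}[a_l].$$

These measures have equal moments of orders $1,\dots,k$. Each has mass at most $2v/a_0=p/N$ away from $v$.

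On the segment $a\mapsto a\mathbf e_i+(1-a)\mathbf e_0$, the law $\mu_j$ places $\nu$ if $i=j$ and $\nu'$ for every other $i\in[N]$. These masses total at most one, and the remainder goes to $\mathbf e_0$. Every polynomial in $\vartheta$ is a constant plus a polynomial vanishing at $\mathbf e_0$. The moments of $\mu_j$ up to degree $k$ therefore do not depend on $j$.

*The best compromise.* The average of the $L_j$ has a minimizer $w^\circ\in\mathcal W$ that is symmetric in the types $1,\dots,N$. The budget forces $w_0^\circ\le2$ and $w_j^\circ\le K/N$. Under $\mu_j$, the profile $\vartheta=v\mathbf e_j+(1-v)\mathbf e_0$ has mass $1-p$, and

$$\langle\vartheta,w^\circ\rangle\le2+vK/N\le3vK/N.$$

*An informed mix.* Move to $(w^\circ+K\mathbf e_j)/2\in\mathcal W$. Every inner product is multiplied by at least $1/2$. For the profile above, the factor is at least $(1+N/3)/2$. Hence

$$L_j(w^\circ)-L_j^\star\ge(1-p)\ln(1+N/3)-\ln2.$$

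Since $\sqrt{pu}/8\le1+N/3\le u$, this is at least $\frac12\ln(pu)-\ln16-1\ge\varepsilon$. $\square$

### C.3 The minimax regret of one swarm

**Proof of Theorem 1.** We take $C$ large enough that $d\ge(\kappa\alpha)^C$ implies each size condition used below.

*Lower bounds.* Let $k=\lceil(2\alpha+4)/\gamma\rceil\le7\alpha/\gamma$. Since $d_*\ge d^\gamma$ and $\sigma\ge1/d$, we have $m\le\sigma^2d_*^{k/2}$. Put $u'=\kappa/k^2$, which lies in $[\gamma^2u/49,\,u]$.

Apply Lemma 2 with $\eta=1/(4320k^2)$, which requires $d_*\ge(4320\kappa k^2)^{20}$. Lemmas 4 and 5 give

$$\mathcal R(m)\ge\min\Big\{\frac1{48},\frac{u'}{1728}\Big\},\qquad\mathcal R(m)\ge\frac12\ln\frac{u'}{\ln u'}-5\quad\text{if }u'\ge e.$$

For part (i), use the first bound when $u'$ is below a large absolute constant and the second otherwise. For part (ii), use the second bound. If $u'<e$, then $u$ is bounded and the claim is trivial.

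*Upper bounds.* If $\alpha<12$, the prior has regret at most $\ln\kappa\le144\ln(1+u)$.

Otherwise, run ChebMix with $k=\lfloor\alpha/6\rfloor\ge\alpha/12$ and $n=\lfloor m/2\rfloor\ge d^\alpha/4$. Since $66k^{3/2}\le d$ and $1+2\sigma^2\le3d^2$,

$$e_n\le\sqrt{12}\,d^{\,2k+1-\alpha/2}\le4/d.$$

Moreover, $4/d\le\alpha^{-2}\le\ln(1+u)$. Proposition 1(i) gives regret at most $\ln(1+288u)+e_n\le289\ln(1+u)$. If $u\ge3$, then $\kappa\ge k^2$, and Proposition 1(ii) gives regret at most $\frac12\ln u+\ln12+3+8\kappa/d$. $\square$

**Proof of Corollary 1.** The function $\mathcal R$ is nonincreasing. Theorem 1(i) with $\alpha=\sqrt{C\kappa/\varepsilon}$ gives $\mathcal R\le\varepsilon$. For the converse, take $\varepsilon\le c/4$ and $\alpha=\sqrt{c\kappa/(4\varepsilon)}\ge1$. Then $u=4\varepsilon/c\le1$, and $\mathcal R\ge cu/2=2\varepsilon$. $\square$

**Remark 1 (Other proxy learners).** The corpus in Lemma 2 does not depend on $(j,\tau)$, and Eq. (5) holds for any bounded $f$. The lower bound for a Bayes-optimal target therefore extends to arbitrary proxy learners trained on this corpus. It requires only that each outcome is the benchmark average of per-example losses lying in an interval of length $2\ln d_*$, plus the Gaussian noise.

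### C.4 Adaptive rounds remove the growing exponent

The algorithm below repeats the logarithmic allocation of LinMix. It uses uncentered attributions and moves the swarm to the current mix in each round.

> **Proposition 2 (Iterated linear attribution).** Let $\varepsilon\in(0,1]$. For every prior, there is a method with expected regret at most $\varepsilon$ on all instances that uses $T=\lceil2\ln\kappa/\varepsilon\rceil$ rounds. Each round has $O((1+\sigma^2)d^2\kappa^4\varepsilon^{-8})$ runs, all within the caps.

**Proof.** Let $\eta=\varepsilon/8$, $h=\varepsilon\eta/(12\kappa)$, and $\mathcal X'=(1-\eta)\mathcal X_\kappa+\eta\mathbf 1$. A minimizer $x^\circ$ of $L$ on $\mathcal X'$ has regret at most $-\ln(1-\eta)\le\varepsilon/4$. Define the probability vectors

$$q_i(x\mid\theta)=\frac{\theta_ix_i}{\langle\theta,x\rangle},\qquad q(x)=\mathbb E\,q(x\mid\theta).$$

*Attribution.* At $x\in\mathcal X'$, draw a uniform sign vector $s$ and set $X_i=x_i(1+hs_i)$. The normalized mix respects the caps, because $x_i\le\kappa(1-\eta/2)$. As in §3, two runs give an observation $Y$ of $L(X)-L(x)\in[-1,1]$ with noise variance $2\sigma^2$.

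Integrating $\partial_iL$ between the two values of $X_i$ shows that $-\mathbb E[s_iY]/h$ lies between $q_i(x)/(1+h)$ and $q_i(x)/(1-h)$. Let $\hat q$ be the positive part of the average of $-sY/h$ over $n=\lceil(1+2\sigma^2)d^2/h^4\rceil$ repetitions. Then

$$\mathbb E\|\hat q-q(x)\|_1\le2h+\frac dh\sqrt{\frac{1+2\sigma^2}n}\le3h.$$

*Update.* Start from $x^0=\mathbf 1$. Given the estimate $\hat q^t$ of $q^t=q(x^t)$, let $x^{t+1}$ maximize $\sum_i\hat q_i^t\ln x_i$ over $\mathcal X'$.

Write $q^\circ=q(x^\circ)$ and $V_t=\sum_iq_i^\circ\ln(x_i^\circ/x_i^t)$. Direct expansion and the joint convexity of the KL divergence give

$$0\le L(x^t)-L(x^\circ)=V_t-\mathbb E\,\mathrm{KL}\big(q(x^\circ\mid\theta)\,\|\,q(x^t\mid\theta)\big)\le V_t-\mathrm{KL}(q^\circ\|q^t).$$

Optimality of the update gives $\sum_i\hat q_i^t(x_i^\circ/x_i^{t+1}-1)\le0$. Together with $\ln v\le v-1$, this yields

$$V_{t+1}-\mathrm{KL}(q^\circ\|q^t)\le\sum_iq_i^t\Big(\frac{x_i^\circ}{x_i^{t+1}}-1\Big)\le\frac\kappa\eta\|q^t-\hat q^t\|_1.$$

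*Averaging.* Add the last two displays and sum over $t<T$, using $V_0\le\ln\kappa$ and $V_T\ge0$. By convexity, the average of $x^0,\dots,x^{T-1}$ has expected regret at most $\frac\varepsilon4+\frac{\ln\kappa}T+\frac{3h\kappa}\eta\le\varepsilon$. $\square$

### C.5 A pitfall of vertex sampling

With equal caps and $d/\kappa$ an integer, a vertex shows each domain at only two weights. It cannot separate a domain that is valuable in bulk from one that is needed only in a tiny amount.

> **Proposition 3 (Vertices can be uninformative).** Let $\rho$ be uniform and let $d/\kappa$ be an integer. Every method whose proxy mixes are all vertices of $\mathcal X_\kappa$ has worst-case expected regret at least $\ln\kappa$. This holds for any number of runs, even if they are adaptive and noiseless.

**Proof.** Let $S\subset[d]$ be a uniformly random set of size $d/\kappa$. For $\eta\in(0,1)$, put

$$q_i=(1-\eta)\frac\kappa d\,\mathbb 1[i\in S]+\frac\eta d.$$

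With probability $q_i$, the profile is $b_i\mathbf e_i+(1-b_i)\rho$. Here $b_i\in(0,1)$ solves $q_i\ln\big(1+\kappa b_i/(1-b_i)\big)=s$, for a parameter $s>0$.

A vertex has $d/\kappa$ coordinates equal to $\kappa$ and the rest equal to zero. Its loss is therefore $-\sum_iq_i\ln(1-b_i)-sd/\kappa$. This value depends on neither the vertex nor $S$, so the output $x$ is independent of $S$.

Since $\mathbb Eq_i=1/d$, Jensen's inequality gives $\mathbb EL(x)\ge-\ln(1+\max_i(1-b_i))$. The point $dq\in\mathcal X_\kappa$ has loss at most $-\sum_iq_i\ln(b_idq_i)$. Let $s\to\infty$, so that every $b_i\to1$, and then let $\eta\to0$. The difference between the two bounds tends to $\ln\kappa$. $\square$

## D Limitations

The results are worst-case, and we report no experiments. The lower bound requires far more domains than current swarms use, so it makes no numerical prediction at a few hundred domains. It also requires noise, and it covers neither per-example feedback nor methods that inspect the benchmark text.

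The upper bounds assume Eq. (1) exactly, up to an offset that does not depend on the mix. Finite models, and conditional benchmarks with covariate shift, can violate this law. High-degree attributions amplify such errors, so ChebMix mainly serves to show that the lower bound is tight. We do not analyze the time needed to find its stationary point. Finally, Theorem 1(i) determines the regret only up to constant factors, and part (ii) leaves an additive gap of $\frac12\ln\ln u+O(1)$.
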